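# ITERATED JOLY TOPOLOGIES AND DEGREES OF NON REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

The Joly topology controls a convex function through its epigraph and that of its conjugate. Controlling the first $n$ conjugates yields a topology $\tau_n$. We show that on every non reflexive Banach space these topologies are all distinct, and that monotone sequences of equivalent norms distinguish them. Under a separability assumption on the higher duals, we identify the functions at which two consecutive topologies agree, and we relate the answer to the iterates of the operation $X\mapsto X^{**}/X$.

## 1. Introduction and notations

On a reflexive Banach space, conjugation preserves Mosco convergence [**13**]. For an arbitrary dual pair, Joly [**11**] made conjugation bicontinuous by requiring lower convergence of the epigraphs of both $f$ and $f^*$. For the pair $(X,X^*)$ this gives the slice topology of Beer [**3**]. For the pair $(X^*,X)$, Azé and Penot [**1**, Theorem 2.1] showed that it gives the dual Mosco-Beer topology. However, the Banach space $X^*$ has a Joly topology of its own, that of the pair $(X^*,X^{**})$. To have continuity into this topology one must also control $f^{**}$. Making the same correction on $X^*$ then calls for $f^{***}$, and so on.

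We ask whether this process terminates. It is elementary that a first correction is needed when $X$ is not reflexive: the net of finite dimensional subspaces exhausts $X$ but not $X^{**}$. One might expect a few corrections to suffice, at least when $X^{**}/X$ is finite dimensional. We prove that the process never terminates unless $X$ is reflexive (Theorem 2.1). We then give a geometric condition for two consecutive topologies to agree at a given function, which is also necessary under a separability assumption (Theorem 3.1). For linear subspaces it leads to the degrees of non reflexivity of Davis, Johnson and Lindenstrauss [**7**]. For instance, on the James space the process stops at $\tau_3$ for subspaces, but never stops for norms.

Slice convergence has been compared with the Wijsman, Mosco and uniform convergences in [**3, 5, 6**]. The results closest to ours concern single points in higher duals. Godefroy and Indumathi [**9**] obtained a point which is smooth in the second dual but not in the fourth. Dutta and Rao [**8**] and Godefroy and Rao [**10**] obtained points which cease to be extreme exactly in the fourth and in the sixth dual respectively. Corollary 3.2 gives such points at every order and, under a separability assumption, characterises the spaces in which they occur after renorming.

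All spaces are real Banach spaces, and $B$ denotes a closed unit ball. We write $X_n$ for the $n$th dual of $X=X_0$, and we regard $Z$ as a subspace of $Z^{**}$ through the canonical embedding $J_Z$. The set of closed proper convex functions on $X$ is $\Gamma_0(X)$, and $\mathcal L:\Gamma_0(X)\to\Gamma_0(X^*)$ is the Legendre-Fenchel transform. The $n$th conjugate of $f$ is $f^{(n)}\in\Gamma_0(X_n)$. We denote by $E(f)$ the epigraph of $f$, by $i_C$ and $\sigma_C$ the indicator and support functions of $C$, and by $\overline{\mathrm{co}}$ the *norm* closed convex hull.

For a nonempty closed convex set $C\subset Z$, let $C^{[1]}$ be its $w^*$-closure in $Z^{**}$. Put $C^{[0]}=C$ and $C^{[k+1]}=(C^{[k]})^{[1]}\subset Z_{2k+2}$. The adjoint of order $2k$ of an operator $T$ is $T^{[k]}$. We shall use the classical relations

$$E(f^{**})=E(f)^{[1]},\qquad d(z,C^{[1]})=d(z,C)\quad (z\in Z),\tag{1}$$

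$$(C\cap G)^{[1]}=C^{[1]}\cap G^{[1]}\quad\text{if } C\cap\operatorname{int}G\neq\emptyset .\tag{2}$$

The last one holds because $\sigma_{C\cap G}$ is then the infimal convolution of $\sigma_C$ and $\sigma_G$.

**Definition 1.1.** For $n\geqslant0$, let $\lambda_n$ be the topology on $\Gamma_0(X)$ generated by the sets $\{f:E(f^{(n)})\cap W\neq\emptyset\}$, with $W$ norm open in $X_n\times\mathbb R$. The *iterated Joly topologies* are
$$\tau_n=\lambda_0\vee\dots\vee\lambda_n\quad(n\geqslant1),\qquad \tau_\infty=\bigvee_n\tau_n .$$

Thus $\tau_1$ is the Joly topology. A net $(f_i)$ converges to $f$ for $\lambda_n$ if and only if $d(z,E(f_i^{(n)}))\to0$ for each $z\in E(f^{(n)})$. By (1),
$$\lambda_n\subset\lambda_{n+2},\qquad \tau_n=\lambda_{n-1}\vee\lambda_n .\tag{3}$$

**Proposition 1.1.**

(a) *The inverse image of $\tau_n$ by $\mathcal L$ is $\tau_{n+1}$.*

(b) *Among all ways of endowing every $\Gamma_0(X)$ with a topology containing $\tau_1$ so that $\mathcal L$ is always continuous, $\tau_\infty$ is the weakest.*

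(c) *The topology $\tau_\infty$ is weaker than the bounded Hausdorff topology $\tau_{BH}$, strictly so if $\dim X=\infty$.*

Proof: Assertion (a) follows from (3), and (b) follows from (a) by induction. The topology $\tau_{BH}$ has the properties in (b), by [**2**] and [**1**, Proposition 2.3]. If $(x_i)$ is a weakly null net of unit vectors, the indicator functions of the segments $[0,x_i]$ converge to $i_{\{0\}}$ for each $\lambda_n$, but not for $\tau_{BH}$. ∎

**Lemma 1.1.** *In a dual space, let $S$ be countable and let $A$ be $w^*$-compact and convex, possibly empty. If $S\cup A$ is $w^*$-compact, its $w^*$-closed convex hull is $\overline{\mathrm{co}}(S\cup A)$.*

Proof: Each point of the $w^*$-closed convex hull is the barycentre of a Radon probability on $S\cup A$. A probability on $A$ has its barycentre in $A$. The barycentre of a probability on $S\setminus A$ is the sum of a norm convergent convex series. ∎

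## 2. Comparison of the iterated Joly topologies

Given an equivalent norm $p$ on $X$, let $p^{\langle n\rangle}$ be its $n$th dual norm, so that $(\frac12p^2)^{(n)}=\frac12(p^{\langle n\rangle})^2$. A *monotone system* $(p_m,p)$ consists of equivalent norms on $X$ with
$$p_1\geqslant p_2\geqslant\dots\geqslant p\qquad\text{or}\qquad p_1\leqslant p_2\leqslant\dots\leqslant p .$$
We call the even integers *descending* in the first case, and the odd integers in the second. Thus $(p_m^{\langle n\rangle})_m$ decreases when $n$ is descending. An integer $n\geqslant 0$ is *good* if $p_m^{\langle n\rangle}\to p^{\langle n\rangle}$ pointwise on $X_n$. The *depth* of the system is the first integer which is not good.

**Lemma 2.1.** *Let $(p_m,p)$ be a monotone system.*

(a) *A descending integer $n$ is good if and only if $n+1$ is good.*

(b) *The good integers form an initial segment.*

(c) *If the depth is $n+1\geqslant2$, then $\frac12p_m^2\to\frac12p^2$ for $\tau_n$ but not for $\tau_{n+1}$.*

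Proof: (a) Let $q=\inf_mp_m^{\langle n\rangle}$, which is an equivalent norm. Interchanging two suprema shows that its dual norm is $\sup_mp_m^{\langle n+1\rangle}$. Now $q=p^{\langle n\rangle}$ if and only if their dual norms are equal.

(b) By restriction, $n$ is good whenever $n+2$ is good. Let $n\geqslant1$ be good. If $n-1$ is descending, it is good by (a). Otherwise $n$ is descending, so $n+1$ is good, and hence so is $n-1$.

(c) The $j$th conjugates of the functions $\frac12p_m^2$ are equi-Lipschitzian on bounded sets. Convergence for $\lambda_j$ therefore means that $\limsup_m p_m^{\langle j\rangle}\leqslant p^{\langle j\rangle}$ pointwise. This holds for $j\leqslant n$. It fails for $j=n+1$, which is descending by (a) and is not good. ∎

**Lemma 2.2.** *If a quotient or a closed subspace $W$ of $X$ carries a monotone system of depth $n\geqslant2$, then so does $X$.*

Proof: Every integer $j\geqslant1$ belongs to a pair $\{l,l+1\}$ with $l$ descending, and such a pair contains an integer of each parity. By Lemma 2.1, it suffices to find on $X$ a system, monotone in the same direction as the given system $(p_m,p)$, which has the same good even integers or the same good odd integers.

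Let $Q:X\to W$ be a surjective operator and let $\delta>0$. Set $P_m=\|\cdot\|+\delta\,p_m\circ Q$, and define $P$ likewise. The dual ball of $P_m$ is the sum of $B$ and the image of the dual ball of $p_m$ by $\delta Q^*$. Taking support functions and iterating, we get
$$P_m^{\langle2r\rangle}=\|\cdot\|+\delta\,p_m^{\langle2r\rangle}\circ Q^{[r]},\tag{4}$$
and similarly for $P$. Since $Q^{[r]}$ is onto, the good even integers are unchanged.

If $W$ is a subspace, let $Q:X^*\to W^*$ be the restriction map. Let $P_m$ be the norm on $X$ whose dual norm is $\|\cdot\|+p_m^{\langle1\rangle}\circ Q$, and define $P$ likewise. Formula (4), applied on $X^*$, shows that the good odd integers are unchanged. ∎

The next construction uses the successive limits of one sequence in the even duals. Such vectors are familiar from the theory of transfinite duals (see [**4**]).

**Proposition 2.1.** *Suppose $X$ contains a weakly Cauchy sequence $(s_i)_{i\geqslant1}$ which is not weakly convergent. Then $X$ carries a monotone system of any prescribed depth $n\geqslant2$.*

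Proof: For $r\geqslant1$ the sequence is weakly Cauchy in $X_{2r-2}$, so it has a $w^*$-limit $e_r\in X_{2r}$. We have $e_r\notin X_{2r-2}$. Otherwise $(s_i)$ would converge weakly in $X_{2r-2}$, hence in its closed subspace $X$. Thus $e_1,e_2,\dots$ are linearly independent modulo $X$.

Consider the ordered sets
$$I_0=\{1<2<\cdots\},\qquad I_r=\{1<2<\dots<\omega_r<\omega_{r-1}<\dots<\omega_1\},$$
where the $\omega_j$ are new symbols, and put $s_{\omega_j}=e_j$. For $r\geqslant1$, the set $I_r$ is compact for the order topology, with $\omega_r$ as its only non isolated point. The map $i\mapsto s_i$ is continuous from $I_r$ into $(X_{2r},w^*)$.

Fix $k\geqslant1$. Let $\mathcal T(r)$ be the set of nondecreasing $k$-tuples $t=(t_1,\dots,t_k)$ in $I_r$, and let $\mathcal D(r)$ consist of those with two equal entries. Put
$$\mathcal P_m(r)=\mathcal D(r)\cup\{t\in\mathcal T(r):t_1\leqslant m\},\qquad \mathcal Q_m(r)=\mathcal D(r)\cup\{t\in\mathcal T(r):t_1>m\},$$
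$$v(t)=\sum_{l=1}^k(-1)^ls_{t_l}.$$
Let $\mathcal A$ be one of the families $\mathcal T,\mathcal P_m$ or, when $k\geqslant2$, one of $\mathcal D,\mathcal Q_m$. Then $\mathcal A(r+1)$ is a countable closed subset of $I_{r+1}^k$. It contains $\mathcal A(r)$ as a dense subset, as one sees by replacing all entries $\omega_{r+1}$ by the same large integer. Set $K_{\mathcal A}=\overline{\mathrm{co}}(\pm v(\mathcal A(0)))$. By Lemma 1.1 and induction,
$$K_{\mathcal A}^{[r]}=\overline{\mathrm{co}}\big(\pm v(\mathcal A(r))\big).\tag{5}$$
Let $p_{\mathcal A}$ be the gauge of $B+K_{\mathcal A}$. The unit ball of $p_{\mathcal A}^{\langle 2r\rangle}$ is the closure of $B+K_{\mathcal A}^{[r]}$. Hence, for $y\in X_{2r+1}$,
$$p_{\mathcal A}^{\langle2r+1\rangle}(y)-\|y\|=\sup_{t\in\mathcal A(r)}|\langle v(t),y\rangle|=\max_{t\in\mathcal A(r+1)}|\langle v(t),y\rangle| .\tag{6}$$

Let $\bar t=(\omega_k,\dots,\omega_1)$. Choose $\psi\in X_{2k+1}$ vanishing on $X$ and satisfying $\langle s_{\bar t_l},\psi\rangle=(-1)^l$ for each $l$. Any other element of $\mathcal T(k)$ has an integer entry or two equal consecutive entries. Therefore
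$$\langle v(\bar t),\psi\rangle=k,\qquad|\langle v(t),\psi\rangle|\leqslant k-1\quad\text{for }t\in\mathcal T(k)\setminus\{\bar t\}.\tag{7}$$

*Depth $2k$.* Consider the system $(p_{\mathcal P_m},p_{\mathcal T})$, for which the even integers are descending. A $k$-tuple in $I_{k-1}$ without integer entries has a repetition, so $\mathcal T(k-1)=\bigcup_m\mathcal P_m(k-1)$. By the first equality in (6), $2k-1$ is good. Since $\bar t$ belongs to no $\mathcal P_m(k)$, relations (6) and (7) show that $2k+1$ is not good. By Lemma 2.1 the depth is $2k$.

*Depth $2k-1$, with $k\geqslant2$.* Consider the system $(p_{\mathcal Q_m},p_{\mathcal D})$, for which the odd integers are descending. The compact sets $\mathcal Q_m(k-1)$ decrease to $\mathcal D(k-1)$. By the last expression in (6), $2k-3$ is good, and hence so is $2k-2$.

By (5) and (7), $v(\bar t)$ does not belong to the symmetric $w^*$-compact convex set $K_{\mathcal D}^{[k]}$. So there is $y\in X_{2k-1}$ with
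$$\langle v(\bar t),y\rangle>\max_{t\in\mathcal D(k)}|\langle v(t),y\rangle| .$$
As $\bar t\in\mathcal Q_m(k)$ for all $m$, (6) shows that $2k-1$ is not good. ∎

**Theorem 2.1.** *Let $X$ be a non reflexive Banach space, let $n\geqslant1$ and let $\varepsilon>0$. There is a monotone sequence of norms $p_m$ on $X$, with $\|\cdot\|\leqslant p_m\leqslant(1+\varepsilon)\|\cdot\|$ and with pointwise limit $p$, such that*
$$p_m^{\langle j\rangle}\to p^{\langle j\rangle}\ \text{pointwise on }X_j\quad\text{if and only if}\quad j\leqslant n .$$
*The sequence $(\frac12p_m^2)$ converges to $\frac12p^2$ for $\tau_n$ but not for $\tau_{n+1}$. In particular, on $\Gamma_0(X)$,*
$$\tau_1\subsetneq\tau_2\subsetneq\tau_3\subsetneq\dots\subsetneq\tau_\infty\subsetneq\tau_{BH}.$$

Proof: Some bounded sequence in $X$ has no weakly convergent subsequence. By Rosenthal's theorem [**14**], it has a subsequence which is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$.

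In the first case, Proposition 2.1 gives a system of depth $n+1$. In the second case $c_0$, being a quotient of $\ell_1$, is a quotient of a subspace of $X$. We apply Proposition 2.1 to the summing basis of $c_0$ and then use Lemma 2.2 twice.

In both cases the construction in (4), with $Q$ the identity and $\delta$ small, gives the required bounds without changing the depth. The conclusion follows from Lemma 2.1 and Proposition 1.1(c). ∎

**Corollary 2.1.** *Let $1\leqslant n<\infty$. The transform $\mathcal L$ is continuous from $(\Gamma_0(X),\tau_n)$ into $(\Gamma_0(X^*),\tau_n)$ if and only if $X$ is reflexive.*

Proof: By Proposition 1.1(a), continuity means that $\tau_n=\tau_{n+1}$. This holds when $X$ is reflexive, since then $f^{(2)}=f$, and it fails otherwise by Theorem 2.1. ∎

## 3. Identification of the points of coincidence

We say that two topologies *agree at $f$* if they give $f$ the same neighbourhoods. For a Banach space $Z$ there are $k+1$ natural isometric embeddings
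$$J_{k,j}=(J_{Z_{2k-2j}})^{[j]}:Z_{2k}\to Z_{2k+2},\qquad0\leqslant j\leqslant k .$$
For any operator $T$ they satisfy
$$J_{k,j}^{**}=J_{k+1,j+1},\qquad T^{[k+1]}J_{k,j}=J_{k,j}T^{[k]}.\tag{8}$$
For $j<k$, the map $J_{k,j}$ of $Z$ is the map $J_{k-1,j}$ of $Z^{**}$. Given a nonempty closed convex set $C\subset Z$, put
$$\Delta_k(C)=\overline{\mathrm{co}}\bigcup_{j=0}^kJ_{k,j}(C^{[k]}).$$
Since $J_{Z_{2k-2j}}$ maps $C^{[k-j]}$ into $C^{[k-j+1]}$, we have $\Delta_k(C)\subset C^{[k+1]}$. We call $C$ *$k$-stationary* if equality holds. A bounded closed convex set is $0$-stationary exactly when it is weakly compact.

**Lemma 3.1.** *The following assertions hold for bounded closed convex sets.*

(a) *A $k$-stationary set is $(k+1)$-stationary.*

(b) *The class of $k$-stationary sets is stable under closures of images by operators and under closed convex hulls of finite unions.*

(c) *Let $k\geqslant 1$ and $K\subset Z$. If $K^{[1]}=\overline{\mathrm{co}}(J_ZK\cup A)$ with $A\subset Z^{**}$ a $(k-1)$-stationary set, then $K$ is $k$-stationary.*

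Proof: By $w^*$-compactness, for $r\geqslant1$ and finite unions,
$$(\overline{TA})^{[r]}=T^{[r]}(A^{[r]}),\qquad\Big(\overline{\mathrm{co}}\bigcup A_l\Big)^{[r]}=\mathrm{co}\bigcup A_l^{[r]}.$$
Together with (8), these formulas give (b). They give (a) on taking $w^*$-closures in $A^{[k+1]}=\Delta_k(A)$. In case (c) they give
$$K^{[k+1]}=\mathrm{co}\big(J_{k,k}(K^{[k]})\cup A^{[k]}\big).$$
Here $A^{[k]}=\Delta_{k-1}(A)\subset\Delta_k(K)$, because $A^{[k-1]}\subset K^{[k]}$. ∎

The next lemma is a convex and iterated analogue of Valdivia's lifting of subspaces of a separable bidual [**15**].

**Lemma 3.2.** *Suppose that $k=0$ or that $Z_{2k-1}$ is separable. Let $C\subset Z$ be closed and convex, and let $F$ be a nonempty finite subset of $C^{[k]}$. Then there is a bounded $k$-stationary set $K\subset C$ with $F\subset K^{[k]}$. If $Z$ is a dual space and $C$ is $w^*$-closed, $K$ can be taken $w^*$-compact.*

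Proof: We prove both assertions by induction on $k$. For $k=0$, take $K=\mathrm{co}\,F$.

Let $k\geqslant1$. The induction hypothesis, applied to $C^{[1]}\subset Z^{**}$, gives a $w^*$-compact $(k-1)$-stationary set $A\subset C^{[1]}$ with $F\subset A^{[k-1]}$. By (2), $A\subset(C\cap\rho B)^{[1]}$ for $\rho$ large. Since $Z^*$ is separable, we may fix a metric inducing the $w^*$-topology on the latter set. Choose finite sets $S_m\subset C\cap\rho B$ within Hausdorff distance $1/m$ of $A$ for this metric. Put $S=\bigcup S_m$ and $K=\overline{\mathrm{co}}\,S$.

The $w^*$-closure of $S$ is $S\cup A$, so Lemma 1.1 gives $K^{[1]}=\overline{\mathrm{co}}(J_ZK\cup A)$. Thus $F\subset K^{[k]}$, and $K$ is $k$-stationary by Lemma 3.1(c).

Now suppose that $Z=W^*$ and that $C$ is $w^*$-closed. Let $\pi=J_W^*:Z^{**}\to Z$. The $w^*$-closure of $K$ in $Z$ is
$$\pi(K^{[1]})=\overline{\mathrm{co}}(K\cup\pi A).$$
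It lies in $C$ and is $k$-stationary by Lemma 3.1(a) and (b), so it can replace $K$. ∎

**Theorem 3.1.** *Let $f\in\Gamma_0(X)$ and let $n=2k+e$, with $k\geqslant0$ and $e\in\{0,1\}$. Consider the assertions:*

(a) *$E(f^{(e)})$ is $k$-stationary, that is, $E(f^{(n+2)})$ is the closed convex hull of the $k+1$ natural copies of $E(f^{(n)})$;*

(b) *$\lambda_n$ and $\lambda_{n+2}$ agree at $f$;*

(c) *$\tau_{n+1}$ and $\tau_{n+2}$ agree at $f$.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c). *If $n\leqslant1$ or if $X_{n-1}$ is separable, the three assertions are equivalent.*

Proof: Put $Z=X_e\times\mathbb R$ and $C=E(f^{(e)})$. By (1), $C^{[k]}=E(f^{(n)})$ and $C^{[k+1]}=E(f^{(n+2)})$.

Let $f_i\to f$ for $\lambda_n$. The set of $z$ with $d(z,E(f_i^{(n+2)}))\to0$ is closed and convex. It contains each $J_{k,j}(C^{[k]})$, since the isometry $J_{k,j}$ maps $E(f_i^{(n)})$ into $E(f_i^{(n+2)})$. Hence it contains $\Delta_k(C)$, and (a) implies (b). By (3), (b) implies (c).

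Assume (c) and the additional hypothesis. For each nonempty finite set $F\subset C^{[k]}$, let $K_F$ be given by Lemma 3.2, with $K_F$ $w^*$-compact if $e=1$. Let $V=\{0\}\times\mathbb R_+$. The set $K_F+V\subset C$ is the epigraph of a proper convex function. It is closed, and $w^*$-closed if $e=1$. So it equals $E(f_F^{(e)})$ for some $f_F\in\Gamma_0(X)$.

Direct the sets $F$ by inclusion. Since $F\subset E(f_F^{(n)})$, we have $f_F\to f$ for $\lambda_n$. Since $f_F^{(n)}\geqslant f^{(n)}$, we have $E(f^{(n+1)})\subset E(f_F^{(n+1)})$, so $f_F\to f$ for $\lambda_{n+1}$. By (3) and (c), $f_F\to f$ for $\lambda_{n+2}$. But
$$E(f_F^{(n+2)})=K_F^{[k+1]}+V=\Delta_k(K_F)+V\subset\Delta_k(C)$$
for all $F$. As $\Delta_k(C)$ is closed, it contains $E(f^{(n+2)})$. ∎

Following [**7**], let $R(Z)=Z^{**}/Z$, $R^0(Z)=Z$ and $R^{k+1}(Z)=R(R^k(Z))$. Recall that $R(M)$ embeds isomorphically in $R(Z)$ when $M$ is a closed subspace of $Z$, and that $R(Z^*)$ is isomorphic to $R(Z)^*$. Thus reflexivity of $R^k(Z)$ implies that of $R^k(M)$ and is equivalent to that of $R^k(Z^*)$. We need the following elementary description of these quotients.

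**Lemma 3.3.** *The subspace $N_k(Z)=\sum_{j=0}^kJ_{k,j}(Z_{2k})$ is the kernel of an operator from $Z_{2k+2}$ onto $R^{k+1}(Z)$. In particular it is closed, and $Z$ is $k$-stationary if and only if $R^k(Z)$ is reflexive.*

Proof: This is clear for $k=0$. Suppose that $Q:Z_{2k}\to R^k(Z)$ is onto and has kernel $N_{k-1}(Z)$. This kernel is the range of the operator $T(u_0,\dots,u_{k-1})=\sum_jJ_{k-1,j}u_j$. By the closed range theorem, $Q^{**}$ is onto and its kernel is the range of $T^{**}$, which is $\sum_{j\geqslant1}J_{k,j}(Z_{2k})$ by (8). Moreover $Q^{**}$ maps $J_{k,0}(Z_{2k})$ onto the canonical copy of $R^k(Z)$. It remains to compose $Q^{**}$ with the quotient map onto $R^{k+1}(Z)$. ∎

**Corollary 3.1.** *Let $k\geqslant0$.*

(a) *If $R^k(X)$ is reflexive, then $\tau_{2k+1}$ and $\tau_\infty$ agree at $i_M$ for every closed subspace $M$ of $X$.*

(b) *If $R^k(X)$ is not reflexive and $X_{2k}$ is separable, then $\tau_{2k+1}$ and $\tau_{2k+2}$ do not agree at $i_X$, and $\tau_{2k+2}$ and $\tau_{2k+3}$ do not agree at $i_{\{0\}}$.*

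Proof: We have $E(i_M)=M\times\mathbb R_+$ and $E(i_M^*)=M^\perp\times\mathbb R_+$. By Lemma 3.3 and by (8) applied to the inclusion maps, these sets are $j$-stationary exactly when $R^j(M)$, respectively $R^j(M^\perp)$, is reflexive. In case (a) this holds for all $j\geqslant k$. In case (b) it fails for $j=k$ when $M=X$, respectively $M^\perp=X^*$. Apply Theorem 3.1. ∎

Suppose all the duals of $X$ are separable, and let $k$ be the first integer, if there is one, for which $R^k(X)$ is reflexive. Then the first topology which agrees with $\tau_\infty$ at every $i_M$ is exactly $\tau_{2k+1}$.

Every value of $k$ occurs. By Lindenstrauss [**12**], each separable space is isomorphic to $R(Z)$ for some separable $Z$, and we may apply this $k$ times starting from $\ell_2$. All the duals remain separable, because $Z_{n+2}/Z_n$ is isomorphic to the $n$th dual of $R(Z)$.

The same tools extend to all orders the phenomena found in [**8, 9, 10**].

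**Corollary 3.2.** *Let $k\geqslant0$ and suppose $X_{2k+1}$ is separable. The following assertions are equivalent:*

(a) *$R^k(X)$ is not reflexive;*

(b) *for some equivalent norm, a unit vector of $X$ is a smooth point of the ball of $X_{2k}$ but not of the ball of $X_{2k+2}$;*

(c) *for some equivalent norm, a unit vector of $X$ is exposed in the ball of $X_{2k+2}$ but is not extreme in the ball of $X_{2k+4}$.*

Proof: Suppose (a) fails, so that $N_k(X)=X_{2k+2}$ and $N_k(X^*)=X_{2k+3}$. Fix an equivalent norm and a unit vector $x$. By (8), applied to $t\mapsto tx$ and to its adjoint, $x$ is fixed by the maps $J_{k,j}$ of $X$ and by the adjoints of the maps $J_{k,j}$ of $X^*$.

If $x$ is smooth in $X_{2k}$, two norm one functionals on $X_{2k+2}$ taking the value $1$ at $x$ coincide on each $J_{k,j}(X_{2k})$, so they are equal. If $x$ is extreme in the ball of $X_{2k+2}$ and $x\pm u$ lie in the ball of $X_{2k+4}$, then $J_{k,j}^*u=0$ for all $j$, so $u=0$. Hence (b) and (c) fail.

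Suppose (a) holds. Write $X=H\times\mathbb R$ and let $Z$ be $H$ or $H^*$. Then $Z_{2k}$ is separable and $N_k(Z)\neq Z_{2k+2}$. By Lemmas 3.2 and 3.1(b), there is an increasing sequence of bounded symmetric $k$-stationary sets $K_m\subset Z$, $w^*$-compact if $Z=H^*$, with $\bigcup K_m^{[k]}$ dense in $Z_{2k}$.

Choose $\varepsilon_m\in(0,1]$ with $\varepsilon_mK_m\subset2^{-m}B$. Let $K$ be the closed convex hull of $\bigcup\varepsilon_mK_m$, the closure being taken in the $w^*$-topology if $Z=H^*$. Then $K^{[k]}$ spans a dense subspace of $Z_{2k}$. Also $K^{[k+1]}\subset K_m^{[k+1]}+2^{-m}B$ for all $m$, so $K^{[k+1]}\subset N_k(Z)$.

Renorm $Z\times\mathbb R$ by the gauge of $K\times\{0\}+\{(z,t):\|z\|+|t|\leqslant1\}$. Its dual norm of order $2r+1$ is
$$(y,t)\mapsto\sigma_{K^{[r]}}(y)+\max(\|y\|,|t|).$$
The face $\{t=1\}$ of the corresponding ball reduces to $(0,1)$ for $r=k$. For $r=k+1$ it contains a nontrivial segment centred at $(0,1)$. With $Z=H$ this is (b). With $Z=H^*$ our gauge is the dual of a norm on $X$, and we obtain (c). ∎

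Finally, the separability assumption cannot be omitted from Theorem 3.1.

**Proposition 3.1.** *For $X=\ell_1$, the topologies $\tau_4$ and $\tau_5$ agree at $f=i_{\{0\}}$, although $E(f^*)$ is not $1$-stationary.*

Proof: We regard $X_2$ as the space of measures on $\beta\mathbb N$. Then $R(X)$ is the space of measures on $\beta\mathbb N\setminus\mathbb N$, which is not reflexive. The last assertion follows from Lemma 3.3.

For a nonempty bounded closed convex set $A\subset\ell_1$, put $\chi(A)=\lim_N\sup_{a\in A}\sum_{l>N}|a_l|$. We first find a single $\varphi\in X_3$ such that
$$\chi(A)\leqslant\sigma_{A^{[1]}}(\varphi)\quad\text{for all such }A.\tag{9}$$

Let $b=(b_m)$ be a bounded sequence of vectors with successive finite supports and $\inf\|b_m\|>0$. Its $w^*$-limit along a free ultrafilter $\mathcal U$ is a measure on $\beta\mathbb N\setminus\mathbb N$ of norm $\lim_{\mathcal U}\|b_m\|$. Distinct ultrafilters give mutually singular measures, and any given measure is singular to all but countably many of them. There are $\mathfrak c$ sequences $b$ and $2^{\mathfrak c}$ free ultrafilters. By transfinite induction we can therefore choose one limit $\mu_b$ for each $b$ so that the $\mu_b$ are mutually singular. The Hahn-Banach theorem gives $\varphi$ vanishing on $\ell_1$ with $\varphi(\mu_b)=\|\mu_b\|$ for all $b$.

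If $\chi(A)>0$, choose $a_m\in A$ whose tails beyond $m$ have norms tending to $\chi(A)$. Passing to a subsequence, we may suppose that $a_m$ converges coordinatewise to some $a\in\ell_1$ and, by a gliding hump, that $\|a_m-a-b_m\|\to0$ for some $b$ as above. Then $a+\mu_b\in A^{[1]}$ and $\|\mu_b\|\geqslant\chi(A)$, which proves (9).

Now suppose that $g_i\to f$ for $\tau_4$ but not for $\lambda_5$. Passing to a subnet, there are $w\in X_5$ and $\delta>0$ with $\inf_{w+\delta B}g_i^{(5)}>\delta$. This infimum equals $(g_i^{(4)}+\delta\|\cdot\|)^*(w)$, so there are $z_i\in X_4$ with
$$\langle z_i,w\rangle-g_i^{(4)}(z_i)>\delta(1+\|z_i\|).$$
Convergence for $\lambda_0$ gives $x_i\to0$ in $X$ with $\limsup g_i(x_i)\leqslant0$. Put $u_i=x_i+(z_i-x_i)/(1+\|z_i\|)$. By convexity, eventually
$$\|u_i\|\leqslant2,\qquad\langle u_i,w\rangle-g_i^{(4)}(u_i)\geqslant\delta/2 .\tag{10}$$

Let $c=2\|w\|+1$ and $A_i=\{x\in2B:g_i(x)\leqslant c\}$. Applying (2) twice, starting with $E(g_i)$ and $2B\times(-\infty,c]$, we get $u_i\in A_i^{[2]}$ eventually. For each $\eta>0$ the set $A_i$ lies within $\chi(A_i)+\eta$ of a finite dimensional subspace of $X$, and hence so does $A_i^{[2]}$. Thus $d(u_i,X)\leqslant\chi(A_i)$.

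For $t>0$, convergence for $\lambda_3$ gives $y_i\to t\varphi$ with $\limsup g_i^{(3)}(y_i)\leqslant0$. Since $g_i^{(2)}\leqslant c$ on $A_i^{[1]}$, (9) yields
$$t\chi(A_i)\leqslant c+g_i^{(3)}(y_i)+2\|y_i-t\varphi\| .$$
As $t$ is arbitrary, $\chi(A_i)\to0$. Consequently $\langle u_i,w-w'\rangle\to0$, where $w'\in X_1$ is the restriction of $w$ to $X$.

Convergence for $\lambda_1$ gives $w_i\to w'$ in $X_1$ with $\limsup g_i^*(w_i)\leqslant0$. Since
$$\langle u_i,w'\rangle-g_i^{(4)}(u_i)\leqslant g_i^*(w_i)+2\|w_i-w'\|,$$
we obtain a contradiction with (10). ∎
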